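# Recovering generic LFRs from scheduled and frozen behavior: minimality, uniqueness and identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Linear Fractional Representations (LFRs) of discrete-time Linear Parameter-Varying (LPV) systems which depend rationally on several scheduling variables. For arbitrary block sizes, and among models of smallest dimension, we show that *(i)* a generic LFR is determined up to isomorphism by its behavior along scheduling signals, and can be computed from exact responses in polynomially many arithmetic operations, *(ii)* with at least two inputs or two outputs, constant scheduling signals suffice for both conclusions, *(iii)* with one input, one output and at least two scheduling variables, constant signals determine a generic LFR up to duality, *(iv)* with at least three scheduling variables, the frozen poles of a generic LFR determine its matrix $A$ up to block similarity and transposition, and hence its stability under arbitrary scheduling. In *(i)* and *(ii)*, genericity can be replaced by explicit rank conditions. The affine version of *(iv)* answers, over $\mathbb C$, a question of Reichstein and Vistoli.

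## I. INTRODUCTION

An LFR is a constant matrix in feedback with an operator $\Delta=\mathrm{diag}[\delta_1I_{n_1},\dots,\delta_dI_{n_d}]$. Robust control methods let the $\delta_i$ be arbitrary bounded operators. An experiment on an LPV plant is far more restricted: $\delta_1$ is the delay, and the other $\delta_i$ are multiplications by scheduling signals. Alkhoury, Petreczky and Mercère [1] asked whether such experiments determine the behavior of the LFR for every $\Delta$. If they do not, a controller may depend on the identification method even when the data are perfect.

The answer in [1] is positive for LFRs in which no scheduling channel feeds a scheduling channel. These are the LFRs of affine LPV (ALPV) models. In a general LFR the products $\delta_i\delta_j$ and $\delta_j\delta_i$ both occur, and scheduling signals cannot distinguish them. The question then contains the minimal realization problem for rational matrices in several commuting variables. In that problem minimal realizations need not be unique, and the usual reachability and observability conditions do not imply minimality.

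In this paper we answer the question for generic LFRs, with any block sizes and any numbers of inputs, outputs and scheduling variables. The smallest LFR which reproduces the scheduled behavior is unique up to isomorphism, and linear algebra recovers it from polynomially many exact experiments. An example shows that uniqueness fails for some non-generic LFRs.

We then show that much less information is usually enough. For a generic LFR with at least two inputs or outputs, constant scheduling suffices. The basis mismatch which affects local identification [3] is thus resolved by asking for the smallest LFR. With three or more scheduling variables, even the frozen poles determine the autonomous part of a generic LFR up to duality, again among the smallest models.

**Related work.** Realization theory for non-commuting $\delta_i$ is well understood [4]. In [2], the results of [1] are extended to models which are affine in a known nonlinear function of the scheduling variables, with an LFR of that function fixed in advance. Here neither the function nor its LFR is given.

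The commutative problem goes back to 2-D systems theory [5], [6], and coprimeness conditions for minimality appear in [5]. General constructions such as [7], [9] do not guarantee minimality, and their size can grow exponentially with the number of variables. Minimal realizations of scalar first-degree systems in two and three variables are studied in [8]. When all blocks have size one, our question on poles is the principal minor problem. There uniqueness is due to Loewy [10], and results which need no genericity are given in [11], [12]. For affine pencils, Reichstein and Vistoli [13] proved that the characteristic polynomial generically leaves finitely many possibilities, and asked whether there are exactly two for four or more matrices. We know of no earlier answer, nor of earlier results of our type for arbitrary block sizes.

Several tools are borrowed. We realize one variable at a time, as in [6], and treat transfer matrices as vector bundles, as in [17]. The use of cokernel sheaves to classify determinantal representations is classical [14]. Picard groups of determinantal varieties, and the relevant line bundles on them, are studied in other settings in [15], [16].

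**Outline of the paper.** Section II introduces the models and the problem. Section III states the main results, and Section IV concludes. All proofs are in the Appendix.

## II. THE FORMAL SETUP: LFRs AND THEIR BEHAVIORS

### A. General LFR models

**Definition 1.** An *LFR* with $m\ge1$ inputs, $q\ge1$ outputs and block sizes $n_1,\dots,n_d$ is a tuple $\mathcal M=(A,B,C,D)$ of real matrices of sizes $n\times n$, $n\times m$, $q\times n$ and $q\times m$, where $n=\sum_i n_i$ is its *dimension*. The blocks of the matrices are denoted by $A_{ij},B_i,C_i$.

An LFR $\mathcal M'$ is *isomorphic* to $\mathcal M$ if $\mathcal M'=(TAT^{-1},TB,CT^{-1},D)$ for a nonsingular block diagonal $T$. The *dual* of $\mathcal M$ is $\mathcal M^\top=(A^\top,C^\top,B^\top,D^\top)$. LFRs which are compared have the same $d,m,q$. The block sizes of $\mathcal M$ are positive, while those of a competitor $\mathcal M'$ may be zero.

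As in [1], two LFRs are *formally equivalent* if $D+C\Delta(I-A\Delta)^{-1}B$ is the same power series in non-commuting $\delta_1,\dots,\delta_d$ for both. An LFR is *$\gamma$-stable* if $I-A\Delta$ is invertible for all operators $\delta_i$ on $l_2$ with $\|\delta_i\|\le\gamma$.

For commuting variables $z=(z_1,\dots,z_d)$, put $Z=Z(z)=\mathrm{diag}[z_1I_{n_1},\dots,z_dI_{n_d}]$ and
$$H(z)=D+CZ(I-AZ)^{-1}B,\qquad \chi(z)=\det(I-AZ).$$
We call $H$ the *transfer matrix*. For $a\in\mathbb R^d$ with $\chi(a)\ne0$, let $R=(I-AZ(a))^{-1}$ and define the *shifted* LFR
$$\mathcal M^a=\big(RA,\ RB,\ C(I-Z(a)A)^{-1},\ H(a)\big).$$
Its transfer matrix is $H(z+a)$. Shifting respects isomorphism, and $(\mathcal M^a)^{-a}=\mathcal M$.

A property holds for *generic* $\mathcal M$ if, for fixed sizes, it holds outside the zero set of a nonzero polynomial in the entries of $\mathcal M$. Competitors $\mathcal M'$ are never assumed generic.

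### B. Scheduled and frozen behavior

Let $d\ge2$. The first block is the delay, and $p=(z_2,\dots,z_d)$ are the scheduling variables. Write $*$ for the indices $2,\dots,d$. The *static part* of $\mathcal M$ is the LFR
$$\mathcal M_s=\left(A_{**},\ \begin{bmatrix}A_{*1}&B_*\end{bmatrix},\ \begin{bmatrix}A_{1*}\\C_*\end{bmatrix},\ \begin{bmatrix}A_{11}&B_1\\C_1&D\end{bmatrix}\right),$$
which has $d-1$ blocks, $n_1+m$ inputs and $n_1+q$ outputs. Its transfer matrix $S(p)$ defines the LPV system
$$\begin{bmatrix}x(k+1)\\y(k)\end{bmatrix}=S(p(k))\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\qquad S=\begin{bmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{bmatrix},\qquad x(0)=0.\tag{1}$$
Taking Schur complements gives
$$H=\mathsf D+z_1\mathsf C(I-z_1\mathsf A)^{-1}\mathsf B,\qquad \chi(z)=\chi(0,p)\det(I-z_1\mathsf A(p)).\tag{2}$$
For constant $p$, the time-invariant system (1) is called a *frozen model*.

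**Definition 2.** Let $p$ range over a nonempty open set on which both systems (1) are defined. Two LFRs are

1. *scheduled equivalent* if they give the same output for every input and every scheduling signal;
2. *frozen equivalent* if they do so for constant scheduling signals, that is, if $H=H'$;
3. *pole equivalent* if $\mathsf A(p)$ and $\mathsf A'(p)$ have the same characteristic polynomial for every $p$.

These conditions are rational identities, so the choice of the open set is immaterial. Formal equivalence implies scheduled equivalence, as one sees by expanding each $y(k)$ in powers of the scheduling values.

### C. Failure of uniqueness: motivating example

**Example 1.** Let $m=q=1$ and $(n_1,n_2,n_3)=(1,2,2)$. Define $\mathcal M_\theta$ by its static part
$$\left(\begin{bmatrix}0&\theta N\\-\theta N&0\end{bmatrix},\ \begin{bmatrix}I_2\\I_2\end{bmatrix},\ \begin{bmatrix}J&J\end{bmatrix},\ 0\right),\qquad N=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
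Since $N^2=0$, the equations of $\mathcal M_\theta$ are
$$x=\delta_1\big(\theta(\delta_2\delta_3-\delta_3\delta_2)x+(\delta_2+\delta_3)u\big),\qquad y=(\delta_2+\delta_3)x.$$
All $\mathcal M_\theta$ are therefore scheduled equivalent. No scheduled equivalent LFR is smaller, by the first part of the proof of Theorem 2.

The LFR $\mathcal M_0$ is $\gamma$-stable for every $\gamma$. For $\theta\ne0$, take $\delta_1=\gamma I$, and let $\delta_2,\delta_3$ act as $\gamma N,\gamma N^\top$ on a plane in $l_2$. The loop is singular when $|\theta|\gamma^3=1$. Thus smallest models of the same plant can have an infinite or an arbitrarily small stability margin.

### D. Problem formulation

**Definition 3.** Fix one of the equivalences in Definition 2. We call $\mathcal M$ *uniquely minimal* for it if every equivalent $\mathcal M'$ satisfies $n_i'\ge n_i$ for all $i$, and is isomorphic to $\mathcal M$ when all these inequalities are equalities.

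We address three questions.

1. Is Example 1 exceptional, in the sense that a generic LFR is uniquely minimal for scheduled equivalence?
2. Can the minimal LFR be computed efficiently from experiments?
3. How much is determined by the frozen models, or by their poles?

## III. MAIN RESULTS: UNIQUENESS, IDENTIFIABILITY AND RECONSTRUCTION

We begin with the rank conditions. An LFR with two blocks satisfies the *projective Hautus condition* if
$$\mathrm{rank}\begin{bmatrix}Z(s)-AZ(t)&B\end{bmatrix}=n_1+n_2\tag{3}$$
for all $s,t\in\mathbb C^2$ with $(s_1,t_1)\ne0$ and $(s_2,t_2)\ne0$. For a general LFR, let $\mathcal M_{ij}$ be obtained by deleting all blocks other than $i$ and $j$.

**Definition 4 (Rigidity).** An LFR with $d\ge1$ blocks is *rigid at $0$* if

- **(R1)** each triple $(A_{ii},B_i,C_i)$ is reachable and observable;
- **(R2)** for each $i<j$, at least one of $\mathcal M_{ij}$ and $\mathcal M_{ij}^\top$ satisfies (3).

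It is *rigid at $a$* if $\mathcal M^a$ is rigid at $0$, and *rigid* if it is rigid at some $a\in\mathbb R^d$.

**Theorem 1 (Frozen behavior).** *Every rigid LFR is uniquely minimal among the LFRs with the same transfer matrix. If $m\ge2$ or $q\ge2$, a generic LFR is rigid.*

A change of state basis depending on $p$ preserves the frozen behavior but may alter the scheduled behavior. For a rigid plant, Theorem 1 says that any such alteration requires a larger LFR.

The static part always has at least two inputs, since the state is among them. This leads to the main result, which includes single-input single-output systems.

**Theorem 2 (Scheduled behavior).** *Suppose that $\mathcal M_s$ is rigid and that some frozen model of $\mathcal M$ is reachable and observable. Then $\mathcal M$ is uniquely minimal for scheduled equivalence. These assumptions hold generically for all $d\ge2$, all $m,q\ge1$ and all block sizes.*

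For such a plant, all identification methods which return an exact model of smallest dimension return isomorphic LFRs. These LFRs have the same behavior for every $\Delta$ and every controller.

**Corollary 1.** *Among LFRs with fixed block sizes which satisfy the assumptions of Theorem 2, scheduled equivalence, formal equivalence and isomorphism coincide. Hence a parametrization by such LFRs is identifiable from its scheduled behavior if and only if it is identifiable from its formal behavior.*

When $m=q=1$, the LFRs $\mathcal M$ and $\mathcal M^\top$ are frozen equivalent. With two or more scheduling variables, this is generically the only ambiguity.

**Theorem 3 (Scalar frozen behavior).** *Let $m=q=1$ and $d\ge3$, and let $\mathcal M$ be generic. Every frozen equivalent $\mathcal M'$ satisfies $n_i'\ge n_i$ for all $i$. If equality holds throughout, $\mathcal M'$ is isomorphic to exactly one of $\mathcal M$ and $\mathcal M^\top$.*

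The proofs of Theorems 1 and 2 yield an analogue of the Ho–Kalman algorithm. We count exact arithmetic operations and zero tests.

**Theorem 4 (Reconstruction).** *Suppose that a bound $\nu\ge\max_i n_i$ is known. In each of the following cases, the block sizes and an LFR isomorphic to $\mathcal M$ can be computed in a number of operations polynomial in $d,\nu,m,q$.*

1. *$\mathcal M$ is rigid, and the data are the values of $H$ at no more than $2d^2\nu^2+1$ points.*
2. *$\mathcal M$ satisfies the assumptions of Theorem 2, and the data are the impulse responses of (1) along no more than $2(d-1)^2\nu^2+1$ scheduling signals of length $2\nu+1$.*

*The points, respectively the scheduling values, form the grid (6) below. Its parameters are chosen generically, and it may lie in any prescribed nonempty open set.*

The data in case 1 are supplied by frozen experiments. If all $n_i=\nu$, the isomorphism classes depend on at least $d(d-1)\nu^2$ parameters. For fixed $m,q$ and $d\ge2$, the number of points therefore matches the parameter count up to a constant factor.

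Finally, we discard inputs and outputs altogether.

**Theorem 5 (Frozen poles).**

**(a)** *Suppose that $d\ge4$, or that $d=3$ and all $n_i\ge2$. Let $\mathcal M$ be generic. Every pole equivalent $\mathcal M'$ satisfies $n_i'\ge n_i$ for all $i$. If equality holds throughout, $A'$ is similar by a block diagonal matrix to exactly one of $A$ and $A^\top$.*

**(b)** *Let $r\ge4$ and $n\ge2$, and let $(A_1,\dots,A_r)$ be a generic tuple of real or complex $n\times n$ matrices. Every tuple over the same field with the same polynomial $\det(x_0I+\sum_i x_iA_i)$ is simultaneously similar to exactly one of $(A_1,\dots,A_r)$ and $(A_1^\top,\dots,A_r^\top)$.*

Part (b) covers ALPV models with $r-1\ge3$ scheduling variables. Over $\mathbb C$, it answers the question in [13, Remark (4) after Theorem 1.3], where the conclusion was obtained for $r\ge n^2-1$.

**Corollary 2.** *Let $\mathcal M$ be as in Theorem 5(a), and let $\mathcal M'$ be pole equivalent to $\mathcal M$ and of the same dimension. Then both are $\gamma$-stable for the same values of $\gamma$. On any compact set of scheduling values where they are defined, either both or neither are uniformly exponentially stable under arbitrary scheduling.*

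Stable frozen poles do not imply stability under time variation. Corollary 2 says that their dependence on $p$ nevertheless determines, generically, whether the smallest model is stable.

## IV. CONCLUSION

For generic LFRs, scheduling experiments determine the smallest model and hence its behavior for every uncertainty block. Frozen experiments suffice when there are at least two inputs or outputs. In both cases the model can be recovered in polynomially many exact operations. Theorems 3 and 5 are uniqueness statements and come without an algorithm. The effect of noise and the classification of exceptional LFRs such as Example 1 are not treated here.

## APPENDIX: PROOFS

Put $X=(I-AZ)^{-1}B$, with block rows $X_i$. By Cramer's rule, $\chi$ and the entries of $\chi X$ and $\chi H$ are polynomials of degree at most $n_j$ in $z_j$.

Formula (2) holds with any block in the role of the first. Thus $H$ has a realization $(\mathsf A_i,\mathsf B_i,\mathsf C_i,\mathsf D_i)$ in the variable $z_i$, over the field of rational functions of the other variables, with
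$$X_i=(I-z_i\mathsf A_i)^{-1}\mathsf B_i,\qquad \chi=\chi|_{z_i=0}\,\det(I-z_i\mathsf A_i).\tag{4}$$
Under (R1) this realization is minimal, because it specializes to $(A_{ii},B_i,C_i,D)$. One-variable realization theory is valid over any field [20].

### A. Two blocks

Let $d=2$ and $\sigma_if=(f-f|_{z_i=0})/z_i$. Let $\mathcal K_1$ be the span over $\mathbb R(z_2)$ of the rows of $\sigma_1^kH$, $k\ge1$, and define $\mathcal K_2$ symmetrically. Put
$$\mathcal X_1=\mathcal K_1\cap\big(\mathbb R(z_1)^{1\times m}+z_2\mathcal K_2\big),$$
and define $\mathcal X_2$ symmetrically. These real vector spaces depend only on $H$.

**Lemma 1.** *Under (R1), the rows of $X_i$ belong to $\mathcal X_i$. If (3) also holds, they form a basis of $\mathcal X_i$ over $\mathbb R$.*

*Proof.* We treat $i=1$. Since $\sigma_1^kH=\mathsf C_1\mathsf A_1^{k-1}X_1$, minimality shows that the rows of $X_1$ form a basis of $\mathcal K_1$ over $\mathbb R(z_2)$. The same holds for $X_2$ and $\mathcal K_2$ over $\mathbb R(z_1)$. The first claim follows from
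$$X_1=(I-z_1A_{11})^{-1}(B_1+A_{12}z_2X_2).$$

Now assume (3). Any element of $\mathcal X_1$ can be written as
$$\tau(z_2)X_1=\alpha(z_1)+\beta(z_1)z_2X_2$$
with rational rows $\tau,\alpha,\beta$. It suffices to show that $\tau$ has no pole on the complex projective line $\mathbb P^1$, for then $\tau$ is constant.

Write $z_i=t_i/s_i$ and $\Pi=[\,Z(s)-AZ(t),\ -B\,]$. At finite points with $\chi(z)\ne0$, a vector $(v_1,v_2,u)\in\ker\Pi$ satisfies $s_iv_i=X_iu$. Hence, away from the poles of $\tau,\alpha,\beta$,
$$s_1\tau(z_2)v_1=\alpha(z_1)u+t_2\beta(z_1)v_2.$$

Suppose that $\tau$ has a pole of order $k$ at $b\in\mathbb P^1$. Let $\varepsilon$ be a local coordinate at $b$, choose $(s_2,t_2)\ne0$ holomorphic in $\varepsilon$, and put $\tau_0=\lim_{\varepsilon\to0}\varepsilon^k\tau\ne0$. By (3), $\Pi$ has constant rank, so its kernel varies continuously. Fix a generic $z_1$, multiply the last identity by $\varepsilon^k$, and let $\varepsilon\to0$. We obtain $\tau_0v_1=0$ on the whole kernel at $(z_1,b)$. By continuity, this holds for every $z_1\in\mathbb P^1$.

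Consequently, along $z_2=b$ there is a unique row $\eta(s_1,t_1)$ with
$$\begin{bmatrix}s_1\tau_0&0&0\end{bmatrix}=\eta\,\Pi.$$
It is holomorphic because $\Pi$ has full row rank. Rescaling $(s_1,t_1)$ rescales the first block column on both sides and leaves $\eta$ unchanged. So $\eta$ is holomorphic on $\mathbb P^1$, hence constant. At $s_1=0$ we have $\eta\Pi=0$, so $\eta=0$. Then $\tau_0=0$, a contradiction. ∎

We will also use the restrictions
$$X_1(z_1,0)=(I-z_1A_{11})^{-1}B_1,\qquad X_1(0,z_2)=B_1+z_2A_{12}(I-z_2A_{22})^{-1}B_2.\tag{5}$$
By reachability, the rows of $(I-z_iA_{ii})^{-1}B_i$ are independent over $\mathbb R$. Under (R1) and (3), $X_1$ is therefore the only matrix with rows in $\mathcal X_1$ which satisfies the first identity. The second identity then determines $A_{12}$. The same holds for $X_2$ and $A_{21}$.

### B. Proof of Theorem 1

The pairs $(\mathcal M,a)$ for which $\mathcal M$ is rigid at $a$ form a Zariski open set. For (3), this follows by eliminating the point of the projective variety $\mathbb P^1\times\mathbb P^1$. So a rigid LFR is rigid at generic $a$.

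Let $\mathcal M$ be rigid and $H'=H$. After shifting both LFRs by a generic $a$, we may assume that $\mathcal M$ is rigid at $0$. Restriction to the $i$th axis and (R1) give $n_i'\ge n_i$.

Suppose that all sizes agree. By one-variable uniqueness, after an isomorphism we have $(A_{ii}',B_i',C_i',D')=(A_{ii},B_i,C_i,D)$ for all $i$. Fix $i<j$. The LFRs $\mathcal M_{ij}$ and $\mathcal M_{ij}'$ have the same transfer matrix, and both satisfy (R1). Passing to duals if necessary, assume that $\mathcal M_{ij}$ satisfies (3). By the first claim of Lemma 1, the matrices $X_i',X_j'$ of $\mathcal M'_{ij}$ have their rows in the same spaces as the matrices $X_i,X_j$ of $\mathcal M_{ij}$. The discussion of (5) gives $A_{ij}'=A_{ij}$ and $A_{ji}'=A_{ji}$. Hence $\mathcal M'=\mathcal M$.

For genericity, one LFR which is rigid at $0$ suffices, and by duality we may assume $m\ge2$. Take $A$ diagonal with distinct entries, $B$ with nonzero and pairwise independent rows, and $C$ with nonzero columns. Then (R1) holds. In (3), at most one diagonal entry of $Z(s)-AZ(t)$ vanishes in each of the two blocks. The corresponding rows of $B$ are independent, so (3) holds. ∎

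### C. Proof of Theorem 2 and Corollary 1

Choose a scheduling value $a$ whose frozen model is minimal. Generic values have this property. For $\nu\ge n_1$, let $\mathcal R$ and $\mathcal O$ be the $\nu$-step reachability and observability matrices of that model. The frozen impulse response gives $\mathcal{OR}$.

Consider the scheduling signal equal to $p$ at time $\nu$ and to $a$ at all other times. The outputs at times $\nu,\dots,2\nu$ caused by impulses at times $0,\dots,\nu$ are the entries of
$$\Gamma(p)=\mathrm{diag}[\mathcal O,I]\,S(p)\,\mathrm{diag}[\mathcal R,I].$$

Let $\mathcal M'$ be scheduled equivalent to $\mathcal M$. Then $\mathcal O'\mathcal R'=\mathcal{OR}$, so $n_1'\ge n_1$. Take a left inverse $\mathcal O^+$ and a right inverse $\mathcal R^+$, and put $L=\mathcal O^+\mathcal O'$ and $R=\mathcal R'\mathcal R^+$. Then $LR=I$, and $\Gamma'=\Gamma$ gives
$$S=\mathrm{diag}[L,I]\,S'\,\mathrm{diag}[R,I].$$
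Thus $S$ has an LFR with block sizes $n_2',\dots,n_d'$. Condition (R1) for a shift of $\mathcal M_s$ gives $n_i'\ge n_i$ for $i\ge2$.

If all sizes agree, then $R=L^{-1}$. Theorem 1, applied to $\mathcal M_s$, gives an isomorphism $\mathrm{diag}[T_2,\dots,T_d]$ from the LFR just obtained to $\mathcal M_s$. Then $\mathrm{diag}[L,T_2,\dots,T_d]$ is an isomorphism from $\mathcal M'$ to $\mathcal M$.

The entries of $\mathcal M_s$ are those of $\mathcal M$, rearranged, and $n_1+m\ge2$. So $\mathcal M_s$ is generically rigid by Theorem 1. The frozen model at $p=0$ is generically minimal. This proves Theorem 2.

Corollary 1 follows because isomorphism implies formal equivalence, which implies scheduled equivalence. ∎

### D. Proof of Theorem 3

The vector $\chi X_1=\chi(0,p)\,\mathrm{adj}(I-z_1\mathsf A)\mathsf B$ has degree less than $n_1$ in $z_1$. Let $K(p)$ be the square matrix whose columns are its coefficients. Let $O(p)$ be the square matrix whose rows are the coefficients of $\chi(0,p)\,\mathsf C\,\mathrm{adj}(I-z_1\mathsf A)$. Passing to the dual exchanges $K$ and $O^\top$.

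The entries of $K$ and $O$ have multidegree at most $\bar n=(n_2,\dots,n_d)$. Hence $\kappa=\det K$ and $\omega=\det O$ have multidegree at most $\mu=n_1\bar n$. Column operations give
$$\kappa=\chi(0,p)^{n_1}\det[\mathsf B,\ \mathsf{AB},\ \dots,\ \mathsf A^{n_1-1}\mathsf B].$$

**Step 1: generically, $\kappa$ and $\omega$ are irreducible over $\mathbb C$, have multidegree exactly $\mu$, and are not proportional.**

For a multi-index $0\le\beta\le\mu$ other than $0$ and $\mu$, let $E_\beta$ be the set of products $fg$ with $\deg f\le\beta$ and $\deg g\le\mu-\beta$. It is Zariski closed, being the cone over the image of a product of projective spaces. A polynomial of multidegree at most $\mu$ which lies in no $E_\beta$ is irreducible and has multidegree exactly $\mu$. The space of LFRs is irreducible. So if the assertion on $\kappa$ fails, a single $E_\beta$ contains $\kappa$ for every $\mathcal M$.

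We test this on two LFRs. In each, $S(p)$ is a constant plus terms $z_j^{n_j}S_j$ with $\mathrm{rank}\,S_j\le1$. Shift registers realize these terms with the prescribed block sizes and with $\chi(0,p)=1$. Let $N$ be the lower shift matrix of size $n_1$.

First take $\mathsf A=N$, $\mathsf B=\rho e_1$ and $\mathsf C=e_{n_1}^\top$, where $\rho=1+\sum_{j\ge2}z_j^{n_j}$. Then $\kappa=\rho^{n_1}$. Since $d\ge3$, the polynomial $\rho|_{z_2=0}$ is nonconstant and square-free, so $\rho$ is irreducible by Eisenstein's criterion. Therefore $\beta=k\bar n$ with $0<k<n_1$. In particular $n_1\ge2$.

Next take
$$\mathsf A=N+(1+z_2^{n_2})e_1e_{n_1}^\top,\qquad \mathsf B=e_2-z_3^{n_3}e_1=(\mathsf A-z_3^{n_3}I)e_1.$$
Since $[e_1,\mathsf Ae_1,\dots,\mathsf A^{n_1-1}e_1]=I$, we get
$$\kappa=\det(\mathsf A-z_3^{n_3}I)=\pm\big(z_2^{n_2}+1-z_3^{n_1n_3}\big).$$
This is irreducible, again by Eisenstein's criterion. Its degree in $z_3$ exceeds both $kn_3$ and $(n_1-k)n_3$, so it is not in $E_\beta$. This is a contradiction.

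The assertion on $\omega$ follows by duality. In the first example $\omega=\pm1$, so $\kappa$ and $\omega$ are generically not proportional.

**Step 2: comparison of realizations.** A generic $\mathcal M$ satisfies (R1), so $H'=H$ implies $n_i'\ge n_i$. Suppose that the sizes agree. For each $i$, the realizations in (4) are then minimal and similar, so $\chi'/\chi$ is independent of $z_i$. Hence $\chi'=\chi$.

Let $T(p)$ be the rational similarity for $i=1$. Then $K'=TK$ and $O'=OT^{-1}$, so $\kappa'\omega'=\kappa\omega$. Both $\kappa'$ and $\omega'$ have multidegree at most $\mu$. By Step 1, they are constant multiples of $\kappa$ and $\omega$ in some order. Replacing $\mathcal M'$ by its dual if necessary, assume that $\kappa'$ is a multiple of $\kappa$.

The two expressions $T=K'K^{-1}=(O')^{-1}O$ have the coprime denominators $\kappa$ and $\omega$. So $T$ is polynomial. The entries of $\kappa T=K'\,\mathrm{adj}K$ have multidegree at most $\mu=\deg\kappa$, so $T$ is constant. Thus $\mathcal M'$ and $\mathcal M$ are scheduled equivalent, and Theorem 2 makes them isomorphic.

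Finally, an isomorphism between $\mathcal M$ and $\mathcal M^\top$ would make $\kappa$ and $\omega$ proportional. ∎

### E. Proof of Theorem 4

**Case 1.** Choose $a$ and $\lambda_1,\dots,\lambda_{2\nu}$ generically, put $\lambda_0=0$, and use the points
$$a+\lambda_ke_i+\lambda_le_j,\qquad i<j,\quad 0\le k,l\le2\nu.\tag{6}$$
For a single block, use the points $a+\lambda_k$. There are $1+2\nu d+2\nu^2d(d-1)\le2d^2\nu^2+1$ points. The polynomial $\chi$ vanishes at none of them, and $\mathcal M$ is rigid at $a$. We reconstruct $\mathcal M^a$ and shift back at the end, so assume $a=0$.

*Interpolation.* On a coordinate plane, each entry of $H$ is $f_0/g_0$, with degrees at most $\nu$ in each variable and $g_0\ne0$ on the grid. Find a nonzero pair $(f,g)$ with these degree bounds such that $f=(f_0/g_0)g$ on the grid. This is a linear system. The polynomial $fg_0-f_0g$ has degree at most $2\nu$ in each variable and vanishes on the grid, so it is zero. Thus we know $H$ on every coordinate plane, and likewise on every axis.

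*Diagonal blocks.* The Ho–Kalman algorithm on the axes gives $n_i$, $D$ and $(A_{ii},B_i,C_i)$. This fixes a basis in each block.

*Off-diagonal blocks.* Fix a plane and call its variables $z_1,z_2$. The Ho–Kalman algorithm over $\mathbb R(z_2)$ gives a basis of $\mathcal K_1$ and the polynomial $\det(I-z_1\mathsf A_1)$. Since $\chi(0,z_2)=\det(I-z_2A_{22})$, formula (4) gives $\chi$ on the plane. We obtain a basis of $\mathcal K_2$ in the same way.

We now solve for the coefficients of the polynomial matrix $\chi X_1$. The space $\chi\mathcal K_1$ is a known subspace, over $\mathbb R(z_2)$, of the polynomial rows of degree at most $\nu$ in $z_1$. Compute linear equations which define it, clear denominators and compare powers of $z_2$. Do the same, with the variables exchanged, for $\chi(\mathbb R(z_1)^{1\times m}+z_2\mathcal K_2)$. Add the first identity of (5). This is a real linear system of polynomial size.

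By Lemma 1, the true $\chi X_1$ is always a solution, and it is the only one under (3). Form the same system for $\chi X_2$. If both solutions are unique, (5) gives $A_{12}$ and $A_{21}$. Otherwise the dual satisfies (3) by (R2), and we apply the procedure to $H^\top$ and the dual diagonal triples.

All matrices over $\mathbb R(z_i)$ used here have polynomially bounded sizes and degrees. The same holds for their minors, so fraction-free elimination takes polynomially many operations.

**Case 2.** Use the grid (6) in the $d-1$ scheduling variables. For each of its points $p$, apply the scheduling signal from Section C of this Appendix. The point $p=a$ gives $\mathcal{OR}$. A rank factorization of this matrix gives $n_1$, and gives $\mathcal O,\mathcal R$ in one state basis. Each $\Gamma(p)$ then gives $S(p)$ in that basis. Apply Case 1 to $\mathcal M_s$. ∎

### F. Proof of Theorem 5

We work over $\mathbb C$. This suffices, since a real linear space of intertwining matrices contains an invertible matrix whenever its complexification does. Besides the theorems of Bertini and Riemann–Roch, we use two results.

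**(L)** [18, Part II, §1.1]. Let $P$ be a smooth connected projective variety and $f:P\to\mathbb P^N$ a morphism. Suppose that, for each $k$, the points of $f(P)$ with $k$-dimensional fiber form a set of dimension at most $\dim P-2k$. If $Y$ is the preimage of a generic linear subspace of codimension $c$, then $\pi_i(Y)\to\pi_i(P)$ is bijective for $i<\dim P-c$.

**(NL)** [19]. Let $Y\subset\mathbb P^N$ be a normal projective threefold whose twisted canonical sheaf $K_Y(1)$ is globally generated. Then restriction to a very general hyperplane section is an isomorphism of divisor class groups.

We treat both parts together, with the following notation. Here $h_i$ and $h$ are hyperplane classes.

| | $\Omega$ | $V$ | $\varphi:V\to\mathcal O^n$ | $\ell$ |
|---|---|---|---|---|
| (a) | $(\mathbb P^1)^d$ | $\bigoplus_i\mathcal O(-h_i)^{n_i}$ | $Z(s)-AZ(t)$ | $\sum_i n_ih_i$ |
| (b) | $\mathbb P^r$ | $\mathcal O(-h)^n$ | $x_0I+\sum_i x_iA_i$ | $(n-1)h$ |

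Up to a constant left factor, $\varphi$ is a generic morphism $V\to\mathcal O^n$. Classes restricted from $\Omega$ will be called *ambient*.

**Step 1: the hypersurface.** Let $W=\{\det\varphi=0\}$. Let $P$ be the bundle of lines in $V$, with tautological subbundle $\mathcal O(-\xi)$, and let $f$ be the morphism defined by $\xi$. The variety
$$\widetilde W=\{(z,[v])\in P:\varphi(z)v=0\}$$
is the preimage under $f$ of a generic linear subspace of codimension $n$.

Since $V^\vee$ is globally generated, $\widetilde W$ is smooth, and the locus where $\varphi$ has corank $k$ has codimension at least $k^2$ in $\Omega$. Over the corank one locus $W^\circ$, the map $\widetilde W\to W$ is an isomorphism. A determinant is singular wherever the corank is at least two. Hence $W^\circ$ is exactly the smooth locus of $W$, and $W\setminus W^\circ$ has codimension at least $4$ in $\Omega$.

The fibers over corank $k$ are $\mathbb P^{k-1}$, so $\widetilde W\setminus W^\circ$ has codimension at least $2$ in $\widetilde W$. Therefore $\mathrm{Pic}\,W^\circ=\mathrm{Pic}\,\widetilde W$.

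**Step 2: its Picard group.** In case (b), $f$ is the Segre embedding. In case (a), $f(z,[v])=[Z(s)v:Z(t)v]$. If exactly $k$ blocks of $v$ vanish, the fiber of $f$ is $(\mathbb P^1)^k$. The corresponding image has codimension $\sum(n_i+1)\ge2k$ in $f(P)$, where the sum runs over those blocks. Thus (L) applies in both cases. In particular $\widetilde W$ is connected, so $\det\varphi$ is irreducible.

If $\dim\Omega\ge4$, then (L) and the Hurewicz theorem show that $\widetilde W$ is simply connected and that $H^2(\widetilde W,\mathbb Z)=H^2(P,\mathbb Z)=\mathrm{Pic}\,P$. Hence
$$\mathrm{Pic}\,W^\circ=\mathrm{Pic}\,\Omega\oplus\mathbb Z\xi.\tag{7}$$

Now let $d=3$ and all $n_i\ge2$. Let $\widetilde Y$ be the preimage of a generic subspace of codimension $n-1$. It is a smooth threefold, and $\mathrm{Pic}\,\widetilde Y=\mathrm{Pic}\,P$ by the same argument. The affine cone over $f(P)$ is the product of the normal varieties of $n_i\times2$ matrices of rank at most one. So its generic linear section $Y=f(\widetilde Y)$ is normal.

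The map $f$ is an isomorphism away from the sets $\{v_i=0\}$, whose images have codimension $n_i+1$. The threefold $Y$ misses these images when $n_i>2$, and meets them in finitely many points when $n_i=2$. Thus $\widetilde Y\to Y$ contracts only finitely many curves, and $\mathrm{Cl}\,Y=\mathrm{Pic}\,\widetilde Y$.

Since $K_P=-n\xi+\sum_i(n_i-2)h_i$, adjunction gives
$$K_{\widetilde Y}+\xi=\sum_i(n_i-2)h_i.$$
For $n_i>2$, the coordinate $z_i$ defines a morphism $Y\to\mathbb P^1$. So $K_Y(1)$ is a pullback of a globally generated line bundle. By (NL), (7) holds for a Zariski dense set of matrices $A$. This is enough, because the uniqueness property deduced below is a constructible condition on $A$, and a dense constructible set contains a dense open set.

**Step 3: the cokernel bundles.** Let $\varphi'$ be any pencil of the same form with $\det\varphi'=\det\varphi$. It has corank one on $W^\circ$, because $W^\circ$ is smooth. Let $\mathcal L$, $\mathcal L'$ and $\mathcal L^t$ be the line bundles on $W^\circ$ given by the cokernels of $\varphi$, of $\varphi'$, and of the pencil built from the transposed matrices.

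On $W^\circ$ we have $\ker\varphi=\mathcal O(-\xi)$. Taking determinants in
$$0\to\ker\varphi\to V\to\mathcal O^n\to\mathcal L\to0$$
gives $[\mathcal L]=-c_1(V)-\xi$. In case (a), the dual of $\mathcal L^t$ is $\ker(Z(s)-Z(t)A)\subset\mathcal O^n$. The map $v\mapsto Z(t)v$ sends $\ker\varphi$ into it. This map is injective on fibers, since $Z(t)v=0$ and $\varphi v=0$ imply $Z(s)v=0$. So $[\mathcal L^t]=\xi$. In case (b), transposition gives $[\mathcal L^t]=\xi-h$. In both cases
$$[\mathcal L]+[\mathcal L^t]=\ell.$$

Put $c=2[\mathcal L]-\ell$ and $c'=2[\mathcal L']-\ell$. By (7), $c'=kc+b$ for an integer $k$ and an ambient class $b$. We show that $b=0$ and $k=\pm1$.

Intersect $W$ with a generic $\mathbb P^3$ in case (b). In case (a), keep any three coordinates, say $z_1,z_2,z_3$, and fix the others generically. This gives a smooth projective surface $\Sigma\subset W^\circ$. On the ambient threefold, each of $\mathcal L,\mathcal L',\mathcal L^t$ has a resolution $0\to V\to\mathcal O^n$. Their ambient twists therefore have the same Euler characteristics. By Riemann–Roch, and since $K_\Sigma$ is ambient, they have the same intersection numbers with ambient classes and the same self-intersection. It follows that $c$ and $c'$ are orthogonal to all ambient classes, and that $c'^2=c^2$.

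In case (a), the intersection matrix of $h_1,h_2,h_3$ on $\Sigma$ has determinant $2n_1n_2n_3\ne0$. In case (b), $h^2=n\ne0$. Hence $b=0$, where in case (a) we use every triple of coordinates.

Write $e$ for the Euler characteristic on $\Sigma$. The formula $e(\mathcal L)=e(\mathcal O_\Sigma)+\frac12\mathcal L\cdot(\mathcal L-K_\Sigma)$ gives the last column below from the others.

| | $e(\mathcal L)$ | $e(\mathcal O_\Sigma)$ | $K_\Sigma$ | $c^2$ |
|---|---|---|---|---|
| (a) | $n_1+n_2+n_3$ | $1+\prod_{i\le3}(n_i-1)$ | $\sum_{i\le3}(n_i-2)h_i$ | $-2n_1n_2n_3$ |
| (b) | $n$ | $1+\binom{n-1}{3}$ | $(n-4)h$ | $-n(n^2-1)/3$ |

Since $c^2\ne0$, we have $k=\pm1$ and $\mathcal L\not\cong\mathcal L^t$. The group (7) has no torsion, so $\mathcal L'$ is isomorphic to exactly one of $\mathcal L$ and $\mathcal L^t$.

**Step 4: from bundles to matrices.** Suppose that $\mathcal L'\cong\mathcal L$; the other case is identical. Let $\Omega^\circ$ be $\Omega$ with the singular locus of $W$ removed. Removing a set of codimension at least $3$ from a smooth variety does not change $H^0$ or $H^1$ of a vector bundle. So $H^0(\Omega^\circ,V)=H^1(\Omega^\circ,V)=0$, and both cokernels have $\mathbb C^n$ as their space of sections.

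The isomorphism therefore lifts to a constant invertible matrix $T$. We obtain $T\varphi=\varphi'U$ for an automorphism $U$ of $V$. Such a $U$ is constant, and it is block diagonal in case (a). Comparing the coefficients of the $s_i$, or of $x_0$, gives $T=U$. The remaining coefficients give the required similarity. Conversely, similar pencils have isomorphic cokernels, so the two alternatives exclude each other. This proves (b).

For (a), pole equivalence and (2) give
$$\chi'(z)\chi(0,p)=\chi(z)\chi'(0,p).$$
Since $\det\varphi$ is irreducible, $\chi$ is irreducible and has degree exactly $n_i$ in each $z_i$. It cannot divide $\chi(0,p)$, so it divides $\chi'$. Hence $n_i'\ge n_i$. If the sizes agree, then $\chi'=\chi$ because both equal $1$ at the origin, and Steps 3 and 4 apply. ∎

### G. Proof of Corollary 2

Both properties are invariant under block diagonal similarity, so it remains to consider $A'=A^\top$. The adjoint of $I-A\Delta$ is $I-\Delta^*A^\top$, which is invertible exactly when $I-A^\top\Delta^*$ is. The admissible set of operators $\Delta$ is closed under adjoints, which proves the claim on $\gamma$-stability. Moreover $\mathsf A'(p)=\mathsf A(p)^\top$. Transposition reverses products and preserves their spectral norms, which proves the second claim. ∎
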